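# A Short Proof of Distribution Convergence for Measurement-Based Quantum Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Distribution Convergence Theorem of Liu, Zhuang, Hou and You. The error bound for the reverse process follows from a triangle inequality, under a weaker training hypothesis than the original. The Wasserstein mixing estimate $O(ne^{-4\gamma T/3n})$ for the forward process follows from the determinant of a $2\times2$ Kraus operator and a geometric series. It holds for all initial ensembles, including entangled ones, and its rate is sharp. We also correct the condition under which the training term dominates the bound.

## I. Introduction

Quantum diffusion models generate an ensemble of states by learning to undo a randomizing process. In the model of Liu, Zhuang, Hou and You [1], that process consists of weak single-qubit measurements, and a state-dependent unitary undoes it. Their main guarantee, Theorem 1 of [1], bounds the Wasserstein error by a training term plus a term containing the forward mixing error $E_{\rm diff}(T)$.

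The proof in [1] constructs a new coupling from conditional densities at every time step. It then infers the decay of $E_{\rm diff}$ from that of the Pauli weights. This inference needs an argument, since Pauli weights describe only the average state, and distant ensembles can have the same average. The general mixing theorem of Benoist, Fraas, Pautrat and Pellegrini [2] uses martingale convergence and Perron–Frobenius theory, and it does not supply the stated rate or the factor $n$.

In this work, we prove both estimates directly. The reverse estimate takes three lines once a reverse step is seen to be a Lipschitz map. For the forward estimate, the key observation is that a qubit purifies faster than it depolarizes. Any Lipschitz statistic of the output is therefore nearly linear in the input density matrix, and the errors form a convergent series. Beyond linear algebra, we use only the metric property of $W_1$ and its dual formula.

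Several ingredients have precedents. The error recursion is that of [1], and such Grönwall arguments are standard for classical flows [3]. Estimating the state from the record, with an error controlled by two singular values, is the method of [2]. Zhen *et al.* [4] make that method explicit for a Clifford model, obtaining half the purification and depolarization exponents. The determinant appears as the qubit purification rate in [5]; see [6] for the related decay of entanglement. Telescoping over the length of a record is a classical device in ergodic theory [7]. Our contribution is to apply it one qubit at a time, which retains the full exponent and a prefactor linear in $n$.

## II. Forward Quantum Diffusion

### A. Kraus Operator Formulation

In each step of duration $\delta t$, one of $n$ qubits is chosen uniformly and measured. Put $x=\gamma\,\delta t\in(0,\tfrac12)$. The Kraus operator is
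$$M=\sqrt{1-x}\,\mathbb 1+\sqrt{x}\,O,\qquad O=\mathbf a\cdot\boldsymbol\sigma .$$
This is the weak-measurement operator of [1], normalized exactly. The signed axis $\mathbf a$ is uniform either on the unit sphere (*isotropic axes*) or on the six coordinate directions (*Pauli axes*). We write $\mathbb E$ for this uniform average and display Born weights explicitly. Thus $\psi$ moves to $[M\psi]:=M\psi/\|M\psi\|$ with weight $\|M\psi\|^2$.

Set
$$w=1-\tfrac43x,\qquad c=1-2x,\qquad \lambda=\frac{4\gamma}{3n}.$$
If $M$ acts on qubit $j$, then
$$\mathbb E\,M^\dagger M=\mathbb 1, \tag{1}$$
$$\mathbb E\,MXM^\dagger=wX\quad\text{whenever }\operatorname{Tr}_jX=0, \tag{2}$$
$$\det M=c\le w^{3/2}. \tag{3}$$
Equations (1) and (2) follow from $\mathbb E\,O=0$, $O^2=\mathbb 1$ and $\mathbb E\,O\sigma_\mu O=-\sigma_\mu/3$. In (3), $M$ is viewed as a $2\times2$ matrix, and the inequality is Bernoulli's.

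The proof also covers simultaneous measurement of all qubits and continuous monitoring (Supplemental Material, Sec. B1).

### B. Ensembles and Prior

Let $p_k$ be the distribution after $k$ steps, starting from $p_0=p_{\rm true}$. As in [1], $W_1$ is the Wasserstein distance for the cost
$$D=\sqrt2\,d,\qquad d(\phi,\psi)=\sqrt{1-|\langle\phi|\psi\rangle|^2}.$$
Kantorovich–Rubinstein duality [8] states that $W_1(p,q)$ is the supremum of $\int f\,\mathrm dp-\int f\,\mathrm dq$ over real functions $f$ that are 1-Lipschitz for $D$.

Let $\nu$ be the uniform distribution on product states, and let $\nu_N$ be its image after $N$ steps. A product state remains a product, and each factor evolves by itself. For isotropic axes, and in the continuous limit, rotation invariance therefore gives $\nu_N=\nu$, the prior of [1].

For Pauli axes at finite $\delta t$, there is a discretization error $W_1(\nu_N,\nu)=O(n\gamma\,\delta t)$, which [1] neglects (Sec. B2). Using $\nu_N$ as the prior makes the result exact in all cases.

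## III. Reverse Quantum Diffusion

### A. Learned Control

The $k$th reverse step is $R_k(\psi)=U_k(\psi)\psi$. Here $U_k(\psi)$ is the learned unitary, written $V_\theta^\dagger$ in the Supplemental Material of [1]. Starting from a prior $q_N$, let $q_{k-1}=R_kq_k$ be the image of $q_k$ under $R_k$. Put
$$T=N\delta t,\qquad p_\theta=q_0,\qquad E_{\rm diff}(T)=W_1(q_N,p_N).$$

There are two assumptions in [1]. The first is that, for some $L>0$ and all pure states $\alpha,\phi,\psi$,
$$D\big(U_k(\phi)\alpha,\,U_k(\psi)\alpha\big)\le L\,\delta t\,D(\phi,\psi). \tag{4}$$
The second is that $d(R_k\psi_k,\psi_{k-1})$ has mean at most $\epsilon\,\delta t$ along forward trajectories. Since $(R_k\psi_k,\psi_{k-1})$ is a coupling of $R_kp_k$ and $p_{k-1}$, this implies
$$W_1(R_kp_k,\,p_{k-1})\le\sqrt2\,\epsilon\,\delta t. \tag{5}$$
We need only (4) and (5).

### B. Error Bound Analysis

**Theorem 1 (Distribution Convergence).** *Assume (4) and (5) for $1\le k\le N$. Let $T=\frac CL\ln(1/\epsilon)$ with $0<C<1$, and put $\kappa=\frac{4\gamma}{3nL}$.*

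*(a) For every prior,*
$$W_1(p_\theta,p_{\rm true})\le\frac{\sqrt2}{L}\,\epsilon^{1-C}+\epsilon^{-C}E_{\rm diff}(T). \tag{6}$$

*(b) For the prior $\nu_N$, every $p_{\rm true}$ and every $N$,*
$$E_{\rm diff}(T)\le50\,n\,(1-\lambda\delta t)^N\le 50\,n\,e^{-\frac{4\gamma}{3n}T}. \tag{7}$$

*(c) For this prior and $\kappa\ge1$, we have $W_1(p_\theta,p_{\rm true})\to0$ as $\epsilon\to0$ with $n,\gamma,L,C,\delta t$ fixed. The second term of (6) is at most $50n\,\epsilon^{C(\kappa-1)}$, so the first term dominates when $C\kappa>1$.*

*Proof sketch.* Each $R_k$ is $(1+L\delta t)$-Lipschitz, so the triangle inequality gives (a). For (b), we replace the output state by the product of the leading singular vectors of the accumulated Kraus operators. A record of $k$ measurements determines its qubit to accuracy $O(c^k)$, while each earlier measurement damps the input by $w$. Since $c\le w^{3/2}$, the errors can be summed over $k$. Part (c) follows by substitution. Section A gives the complete proof.

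One clause differs from [1], which asserts that the first term dominates whenever $\kappa\ge1$. A factor $C$ is lost there when $T$ is substituted into the exponential. Section B3 shows that the threshold is $C\kappa=1$ in the weak-measurement limit.

## IV. Conclusion and Discussion

*Summary of contributions.* The convergence theorem follows from a Lipschitz bound and the three single-qubit facts (1)–(3). No conditional densities, martingales or spectral theory of the trajectory process are needed.

*Limitations and outlook.* We have not optimized the constant 50, and we do not treat the separate Petz recovery theorem of [1]. The trajectory-wise training hypothesis of [1] keeps $\epsilon$ away from zero when $\kappa\ge1$ (Sec. B4), so the limit $\epsilon\to0$ should be read under the weaker hypothesis (5). It would be useful to know how well a trained controller satisfies (5).

---

# Supplemental Material

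## A. Proof of the Convergence Theorem

### 1. Mixing of the forward process

**Lemma 2.** *Measure qubit $j$ exactly $N_j$ times, for $j=1,\dots,n$. Let $p'$ and $\nu'$ be the resulting images of an arbitrary ensemble $p$ and of $\nu$. Then*
$$W_1(p',\nu')\le50\sum_jw^{N_j}.$$

*Proof.* For an invertible $2\times2$ matrix $A$, let $u(A)$ be its leading left singular vector, with $u(A)=|0\rangle$ in case of a tie. Let $Q(A)$ project onto $u(A)^\perp$. The singular values of $A$ are $\|A\|$ and $\|Q(A)A\|$, so
$$\|A\|\,\|Q(A)A\|=|\det A|. \tag{8}$$

The accumulated Kraus operator is $K=A_1\otimes\dots\otimes A_n$, where $A_j$ is a product of $N_j$ copies of $M$. All copies are independent under $\mathbb E$. Fix a real function $f$ that is 1-Lipschitz for $d$, and define
$$u=u(A_1)\otimes\dots\otimes u(A_n),\qquad F=\mathbb E\big[f(u)\,K^\dagger K\big].$$

**Step 1: the statistic is nearly linear in the input.** The projections $Q_j=Q(A_j)$ act on different qubits, so $\mathbb 1-|u\rangle\langle u|\le\sum_jQ_j$. Hence $d(\phi,u)\le\sum_j\|Q_j\phi\|$ for every unit vector $\phi$. Let $K_{\hat\jmath}$ be $K$ with $A_j$ replaced by $\mathbb 1$. By (8) and (3),
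$$\|K\psi\|^2\,d([K\psi],u)\le\sum_j\|K\psi\|\,\|Q_jK\psi\|\le\sum_jc^{N_j}\|K_{\hat\jmath}\psi\|^2 .$$
Average over $K$ using (1), and then over $\psi\sim p$. If $\rho$ is the average state of $p$, we obtain
$$\Big|\int f\,\mathrm dp'-\operatorname{Tr}(F\rho)\Big|\le\sum_jc^{N_j}. \tag{9}$$
The same bound holds for $\nu'$, with $\mathbb 1/2^n$ in place of $\rho$.

**Step 2: $F$ depends weakly on each qubit.** Fix $j$ and an operator $X$ with $\operatorname{Tr}_jX=0$ and $\|X\|_1\le2$. Let $h(k)$ be the value of $\operatorname{Tr}(FX)$ when qubit $j$ is measured $k$ times, with the other counts unchanged. For $k=0$, $F$ acts trivially on qubit $j$, so $h(0)=0$.

For $k+l$ measurements, write $A_j=AB$, where $B$ contains the first $l$ measurements and $A$ the last $k$. Since $u(AB)=ABv/\|AB\|$ for some unit vector $v$, Eq. (8) gives
$$\|AB\|^2\,d\big(u(AB),u(A)\big)\le\|AB\|\,\|Q(A)AB\|\le c^k\|B\|^2 .$$
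By (1), $\mathbb E\|B\|^2\le\mathbb E\operatorname{Tr}B^\dagger B=2$. Replacing $u(AB)$ by $u(A)$ in the argument of $f$ therefore changes $F$ by a Hermitian operator $\Delta$ with
$$\pm\Delta\le\mathbb E\big[c^k\|B\|^2\,K_{\hat\jmath}^\dagger K_{\hat\jmath}\big]\le2c^k\,\mathbb 1 .$$
After this replacement, $B$ enters $\operatorname{Tr}(FX)$ only through $BXB^\dagger$, whose average is $w^lX$ by (2). Thus $|h(k+l)-w^lh(k)|\le4c^k$, and (3) gives
$$\left|\frac{h(k+l)}{w^{k+l}}-\frac{h(k)}{w^k}\right|\le\frac{4\,w^{k/2}}{w^l}. \tag{10}$$

Let $b$ be the least integer with $\eta:=w^b\le\frac12$. Since $w>\frac13$, we have $\eta\ge\frac14$. Cut $[0,N_j]$ at the multiples of $b$ and sum (10) over the pieces:
$$\frac{|h(N_j)|}{w^{N_j}}\le\frac4\eta\sum_{i\ge0}\eta^{i/2}=\frac{4}{\eta(1-\sqrt\eta)}\le32. \tag{11}$$

**Step 3: replace the qubits one at a time.** Let $\rho_j$ be $\rho$ with its first $j$ qubits replaced by maximally mixed ones. Then $X=\rho_{j-1}-\rho_j$ satisfies the conditions of Step 2. Summing (11) over $j$ gives
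$$|\operatorname{Tr}F(\rho-\mathbb 1/2^n)|\le32\sum_jw^{N_j}.$$
With (9) and $c\le w$, this yields $|\int f\,\mathrm dp'-\int f\,\mathrm d\nu'|\le34\sum_jw^{N_j}$. The lemma follows by duality, since $34\sqrt2<50$. ∎

### 2. Error bound for the reverse process

*Proof of Theorem 1.* (a) By unitary invariance and (4),
$$D(R_k\phi,R_k\psi)\le D(\phi,\psi)+D\big(U_k(\phi)\psi,U_k(\psi)\psi\big)\le(1+L\delta t)\,D(\phi,\psi).$$
Applying $R_k$ to both members of a coupling shows that it expands $W_1$ by at most the same factor. By (5), the errors $e_k=W_1(q_k,p_k)$ therefore satisfy
$$e_{k-1}\le W_1(R_kq_k,R_kp_k)+W_1(R_kp_k,p_{k-1})\le(1+L\delta t)\,e_k+\sqrt2\,\epsilon\,\delta t .$$
Add $\sqrt2\epsilon/L$ to both sides and iterate:
$$e_0\le(1+L\delta t)^N\Big(\frac{\sqrt2\,\epsilon}{L}+E_{\rm diff}(T)\Big). \tag{12}$$
Since $(1+L\delta t)^N\le e^{LT}=\epsilon^{-C}$, this proves (6).

(b) Condition on the sequence of measured sites and apply Lemma 2. The bound can be averaged because $W_1$ is jointly convex. Each $N_j$ is binomial with parameters $N$ and $1/n$, so $w^{N_j}$ has mean $(1-\frac{1-w}{n})^N=(1-\lambda\delta t)^N$. This proves (7).

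(c) Equations (12) and (7) give
$$e_0\le\frac{\sqrt2}{L}\,\epsilon^{1-C}+50n\,\big[(1+L\delta t)(1-\lambda\delta t)\big]^N .$$
If $\kappa=\lambda/L\ge1$, the bracket lies in $(0,1)$, and $N\to\infty$ as $\epsilon\to0$. Hence $e_0\to0$. The remaining assertion follows from $e^{-\lambda T}=\epsilon^{C\kappa}$. ∎

## B. Variants and Sharpness

The proof above does not use this section.

### 1. Simultaneous and continuous measurement

Suppose every qubit is measured at every step with strength $g\ge\gamma/n$, where $g\,\delta t<\frac12$. Lemma 2 applies with $N_j=N$ and $w=1-\frac43g\,\delta t\le1-\lambda\delta t$, and gives (7).

Under continuous monitoring at total strength $g=\gamma/n$ per qubit, the $A_j$ are independent solutions of
$$\mathrm dA=\Big(-\tfrac g2\,\mathrm dt+\sqrt{g/3}\;\boldsymbol\sigma\cdot\mathrm d\mathbf W\Big)A,\qquad A(0)=\mathbb 1,$$
where $\mathbf W$ is a standard Brownian motion in $\mathbb R^3$. Itô's formula gives $\mathbb E A^\dagger A=\mathbb 1$, $\mathbb E AXA^\dagger=e^{-\lambda t}X$ for traceless $X$, and $\det A=e^{-3\lambda t/2}$.

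The multiplicative increments are independent and stationary. The proof of Lemma 2 thus applies to real durations, with $w=e^{-\lambda}$, $c=w^{3/2}$ and $b$ chosen so that $\eta=\frac12$. The law of $A$ is invariant under unitary conjugation, so $\nu$ is stationary. Hence $E_{\rm diff}(T)\le50ne^{-\lambda T}$ for the uniform prior. Part (a) is unchanged, and (c) follows from $(1+L\delta t)e^{-\lambda\delta t}<1$.

### 2. The uniform prior for Pauli axes

Let $P$ be the one-qubit transition kernel for Pauli axes, and let $\mu$ be uniform on the Bloch sphere. Write $M^2=\mathbb 1+sO$, where $s=2\sqrt{x(1-x)}$ and $1-s^2=c^2$.

The map $\psi\mapsto[M\psi]$ scales lengths by $c/\|M\psi\|^2$. If $\mathbf r$ is the Bloch vector of the image, then $\|M\psi\|^2=c^2/(1-s\,\mathbf a\cdot\mathbf r)$. Including the Born weight, the density of $\mu P$ relative to $\mu$ is
$$\mathbb E\,\frac{c^4}{(1-s\,\mathbf a\cdot\mathbf r)^3}=\frac{c^4}{3}\sum_{i\ge0}\binom{2i+2}{2}s^{2i}\big(r_1^{2i}+r_2^{2i}+r_3^{2i}\big).$$
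This is larger on the axes than on the diagonals, so $\nu$ is not stationary. The kernel preserves continuous functions, so any limit of $p_N$ is stationary. Thus $W_1(p_N,\nu)$ does not tend to zero at fixed $\delta t$.

The discrepancy is small. The terms $i=0,1$ are constant, so $\mu P-\mu=\tau(\alpha-\beta)$ for probability measures $\alpha,\beta$ and some $\tau=O(x^2)$. Lemma 2 with $n=1$, applied to $\alpha$ and to $\beta$, gives
$$W_1(\mu P^{k+1},\mu P^k)\le100\,\tau\,w^k .$$
The sum over $k$ is $O(x)$. Since $D$ is subadditive over tensor factors, $W_1(\nu_N,\nu)=O(nx)$ uniformly in $N$. For the uniform prior we conclude that
$$E_{\rm diff}(T)\le50ne^{-\lambda T}+O(n\gamma\,\delta t).$$

### 3. Sharpness of the rate

Start from $|0\cdots0\rangle$. The function $\psi\mapsto\langle\psi|\sigma_{z,1}|\psi\rangle$ is $\sqrt2$-Lipschitz for $D$. By (2), its mean is $(1-\lambda\delta t)^N$ under $p_N$, and it is zero under $\nu$ and $\nu_N$. For either prior,
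$$E_{\rm diff}(T)\ge(1-\lambda\delta t)^N/\sqrt2 ,$$
which matches the rate in (7).

Put $\kappa'=-\ln(1-\lambda\delta t)/(L\delta t)$, so that $\kappa'\to\kappa$ as $\delta t\to0$. The ratio of the second term of (6) to the first is at least $\frac L2\,\epsilon^{C\kappa'-1}$. If $C\kappa<1$ and $\delta t$ is small, this ratio diverges as $\epsilon\to0$.

### 4. The trajectory-wise training hypothesis

Condition on $\psi_{k-1}=\psi$, the measured site and the unsigned axis. Put $o=\langle\psi|O|\psi\rangle$. The two possible successors $\phi_\pm$ each have probability at least $(1-s)/2$, and
$$d(\phi_+,\phi_-)=\sqrt{1-\frac{c^2}{1-s^2o^2}}\ge s(1-o^2).$$
By (4) and the triangle inequality,
$$d(R_k\phi_+,\psi)+d(R_k\phi_-,\psi)\ge(1-L\delta t)\,d(\phi_+,\phi_-).$$
The mean of $o^2$ over the axis is at most $\frac13$. If $d(R_k\psi_k,\psi_{k-1})$ has mean at most $\epsilon\,\delta t$, it follows that
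$$\epsilon\,\delta t\ge\tfrac13\,s(1-s)(1-L\delta t).$$
When $\kappa\ge1$ we have $L\delta t\le\lambda\delta t<\frac23$, so the right side is positive. This is why Theorem 1 is stated under (5), which asks the controller only to match distributions.
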